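# A SHORT PROOF THAT THE SAMPLE MEAN IS THE UNIQUE MAJORIZING ESTIMATOR FOR THE GAUSSIAN DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

Schulman and Vazirani showed that, given independent samples from a unit-variance Gaussian on the line, the sample mean is the unique estimator that maximizes the worst-case probability of landing within a set tolerance of the true mean. We prove optimality and uniqueness together, for every sample size and tolerance and among all randomized estimators. The proof compares an arbitrary estimator with one suitably shifted copy of the sample mean, by means of the Neyman–Pearson inequality. It uses no prior or other average over the parameter, no reduction to a single sample, and no asymptotic estimates.

## 1. Introduction

A sampling algorithm is judged by how often, on its worst input, it misses the true value by more than the allowed error. Schulman and Vazirani [11] applied this standard to parametric estimation. Their main result is that for Gaussians on the line with known variance the sample mean is optimal at every tolerance, and that every estimator not almost surely equal to it is strictly worse at every tolerance.

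Their proof, like the classical ones in statistics, replaces the worst case by an average over a wide range of parameters. Such an average is slightly too generous to the competing estimator. For optimality it is enough that the excess tends to zero. For uniqueness it must be weighed against what the competitor loses by departing from the mean, which also tends to zero. Most of the work lies in this comparison.

We work with the worst case directly. An estimator can fail by being too high or by being too low. Shift the sample mean until it is too high exactly as often as the competitor is in the worst case. The competitor must then be too low at least as often as the shifted mean, at *every* value of the parameter. So it is no better than a shifted mean, and the best shift is zero. Nothing is given away in these steps, and uniqueness is their equality case.

Section 2 states the theorem and discusses earlier work. The complete proof occupies Sections 3 and 4.

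## 2. The model and the result

Let $G(y)=(2\pi)^{-1/2}e^{-y^2/2}$, let $\mathcal N(y)=\int_{-\infty}^y G(z)\,dz$, and put $G_\theta(y)=G(y-\theta)$. The data $x=(x_1,\ldots,x_n)$ are independent samples from $G_\theta$, where $\theta\in\mathbb R$ is unknown. Their mean is $T=\frac1n\sum x_i$.

We allow estimators in the generality of [11, Section 7]. An *estimator* is specified by a Borel measure $\nu$ on pairs $(s,x)\in\mathbb R\times\mathbb R^n$ whose $x$-marginal is Lebesgue measure. The estimate $S$ is the coordinate $s$. When the parameter is $\theta$, the estimate and the data have the joint law

$$dP_\theta=\prod_{i=1}^n G_\theta(x_i)\,d\nu .$$

This covers deterministic and randomized estimators alike, and the reader will lose nothing by thinking of $S$ as a function of $x$. The densities are positive, so all the $P_\theta$ have the same null sets as $\nu$, and "almost surely" is unambiguous.

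**Definition 1** ([11]). For $\varepsilon>0$, the *$\varepsilon$-quality* of $S$ is $Q_S^\varepsilon=\inf_\theta P_\theta(|S-\theta|\le\varepsilon)$. An estimator is *majorizing* if no estimator has greater $\varepsilon$-quality for any $\varepsilon>0$.

**Theorem 2.** *Let $n\ge1$ and $\varepsilon>0$, and let $S$ be any estimator, possibly randomized, for the family $\{G_\theta\}_{\theta\in\mathbb R}$. Then $Q_S^\varepsilon\le Q_T^\varepsilon$, with equality only if $S=T$ almost surely.*

The inequality is Theorem 2 of [11], and the equality case is Theorem 14 of [11]. To see the latter, note that if $S=T$ almost surely then $\nu$ is carried by the graph of $T$. Its marginal then determines it, so it agrees on every measurable set with the measure that represents $T$.

### Averaging over the parameter

In statistical language, Theorem 2 says that $T$ is the unique minimax estimator under a zero-one loss. Minimaxity goes back to Stein and Wald [12] and Wolfowitz [13]. Uniqueness is essentially a statement of admissibility, for which see Blyth [3], Brown [4] and Joshi [8]. The proof in [11] averages $\theta$ over long intervals. Abrams et al. [1] obtain optimality, for more general families, by averaging over long arithmetic progressions.

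The shortest earlier route to the whole theorem that we know is Blyth's method, which here has four steps.

1. Give $\theta$ a Gaussian prior of variance $\tau^2$ and compute the posterior.
2. Exchange the order of integration to find the Bayes estimator and its probability of success.
3. Show that this probability exceeds $Q_T^\varepsilon$ by $O(\tau^{-2})$.
4. Show that, for large $\tau$, any fixed estimator other than $T$ trails the Bayes estimator, which itself moves with $\tau$, by at least a positive constant times $\tau^{-1}$.

Optimality follows quickly from the first two steps on letting $\tau\to\infty$. Uniqueness rests on comparing the rates in the last two. The proof below needs none of these steps. For squared error, a proof without priors was given by Hodges and Lehmann [6] using the Cramér–Rao inequality, but a bound on squared error does not determine $Q_S^\varepsilon$.

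### Confidence limits and two-point tests

Lemma 3 below is classical. It is the Neyman–Pearson lemma [10], in the form that identifies uniformly most accurate one-sided confidence limits [9, Section 3.5]. We include its proof. Schulman and Vazirani mention these limits as the nearest relative of their definition, but do not use them.

Testing between parameters $2\varepsilon$ apart is also a familiar device. Ziv and Zakai [15] use such tests to bound estimation error. Catoni [5, Proposition 6.1] records the consequence that, at some $\theta$, one of the two tails of any estimator is at least as heavy as that of the mean. That bound accounts for only half of the mean's failure probability. For a bounded parameter, optimal fixed-width intervals are constructed in [14]. The Push algorithm of Asparouhov and Lorden, described in [2], treats monotone intervals for a bounded parameter by propagating tail constraints from one parameter value to the next.

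The contribution here is the argument of Section 4, where matching the *supremum* of one tail turns the one-sided lemma into the sharp two-sided theorem, uniqueness included. We have not found this argument in the literature.

## 3. Shifts of the mean give the best trade-off between the two errors

Fix $n$, $\varepsilon$ and $S$. The probabilities that $S$ is too high and too low are

$$a(\theta)=P_\theta(S>\theta+\varepsilon),\qquad b(\theta)=P_\theta(S<\theta-\varepsilon).$$

For a shifted mean $T+t$ these probabilities do not depend on $\theta$. Indeed $T-\theta$ is a centered Gaussian of variance $1/n$, so with $p(t)=\mathcal N(\sqrt n\,(t-\varepsilon))$ we have

$$P_\theta(T+t\ge\theta+\varepsilon)=p(t),\qquad P_\theta(T+t<\theta-\varepsilon)=p(-t). \tag{1}$$

The function $p$ increases continuously from $0$ to $1$, and $1-Q_T^\varepsilon=2p(0)<1$. Shifting makes the mean strictly worse:

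$$p(t)+p(-t)>2p(0)\qquad\text{for } t>0. \tag{2}$$

This holds because the left side has derivative $\sqrt n\,[G(\sqrt n(t-\varepsilon))-G(\sqrt n(t+\varepsilon))]$, which is positive for $t>0$.

**Lemma 3** (Neyman–Pearson). *Let $t\in\mathbb R$. If $a(\theta)\le p(t)$ for all $\theta$, then $b(\theta)\ge p(-t)$ for all $\theta$. If in addition $b(\theta)=p(-t)$ for all $\theta$, then $S=T+t$ almost surely.*

**Proof.** Fix $c\in\mathbb R$, and let $A=\{S\ge c\}$ and $B=\{T+t\ge c\}$. For $\theta<c-\varepsilon$ we have $P_\theta(A)\le a(\theta)\le p(t)$. The density of $P_\theta$ is continuous in $\theta$, so by Fatou's lemma the bound persists at $\theta=c-\varepsilon$:

$$P_{c-\varepsilon}(A)\le p(t)=P_{c-\varepsilon}(B). \tag{3}$$

The density of $P_{c+\varepsilon}$ with respect to $P_{c-\varepsilon}$ is $\Lambda=e^{2n\varepsilon(T-c)}$. Thus $B=\{\Lambda\ge\lambda\}$, where $\lambda=e^{-2n\varepsilon t}$. Using (1) and then (3),

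$$
\begin{aligned}
b(c+\varepsilon)-p(-t)
&=P_{c+\varepsilon}(B)-P_{c+\varepsilon}(A)\\
&\ge\int(1_B-1_A)(\Lambda-\lambda)\,dP_{c-\varepsilon}
=\int_{A\triangle B}|\Lambda-\lambda|\,dP_{c-\varepsilon}\ \ge\ 0 .
\end{aligned}
$$

Since $c$ is arbitrary, the first assertion follows.

If the left side vanishes then $A\triangle B$ is null, because $\Lambda\ne\lambda$ almost surely. The event $\{S\ne T+t\}$ is the union of the sets $A\triangle B$ over rational $c$. This gives the second assertion. ∎

## 4. The mean is the unique majorizing estimator for $\{G_\theta\}$

**Proof of Theorem 2.** Suppose that $Q_S^\varepsilon\ge Q_T^\varepsilon$, that is,

$$a(\theta)+b(\theta)\le 2p(0)\qquad\text{for all }\theta. \tag{4}$$

We show that $S=T$ almost surely. Then $Q_S^\varepsilon=Q_T^\varepsilon$, so this proves both parts of the theorem.

We claim that $\sup a\le p(0)$. If not, then $p(0)<\sup a\le 2p(0)<1$, so $\sup a=p(t)$ for some $t>0$. By Lemma 3, $b\ge p(-t)$ everywhere. Hence, by (2),

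$$\sup\,(a+b)\ \ge\ p(t)+p(-t)\ >\ 2p(0),$$

which contradicts (4).

Next reflect the estimator through $(s,x)\mapsto(-s,-x)$. This replaces $a(\theta)$ and $b(\theta)$ by $b(-\theta)$ and $a(-\theta)$, so it preserves (4). The claim therefore also gives $\sup b\le p(0)$.

Finally, since $a\le p(0)$ everywhere, Lemma 3 with $t=0$ gives $b\ge p(0)$ everywhere. Thus $b=p(0)$ everywhere, and the equality case of the lemma gives $S=T$ almost surely. ∎

## 5. Discussion

Apart from symmetry and a positive continuous density, the proof relies on two properties of the Gaussian. Likelihood ratios are strictly increasing functions of $T$, and the centered interval is the only one of length $2\varepsilon$ that is most likely to contain $T-\theta$. The unbounded range of $\theta$ enters in Lemma 3, where every parameter needs a neighbor $2\varepsilon$ to its left. The need for this neighbor takes the place of the passage to ever wider priors.

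We have not reproved the extensions of optimality to general penalty functions and to higher dimensions [11, Theorems 3 and 4]. A general penalty mixes many tolerances, and the parameters at which $a$ approaches its supremum may vary with the tolerance, so Section 4 does not apply as it stands. In high dimensions optimality and uniqueness cannot be proved together, because uniqueness is false. Hwang and Casella [7] exhibit, in dimension at least four, estimators that are more likely than the mean to fall within a given distance of $\theta$, for every $\theta$.
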